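# Correct prior belief makes learning Bayesian networks exponentially slow

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Dirichlet equivalence (BDe) score encodes a user's belief as a prior network and an equivalent sample size (ESS). An accurate belief is expected to help. This paper proves that, for exact learning of large networks, it has the opposite effect. When the prior network equals the true sparse network, BDe needs $e^{H/2}$ cases, up to polynomial factors, to find the structure. Here $H$ is the collision entropy, which grows linearly with the number of variables. The lower bound holds for all values of the ESS simultaneously. For BDeu, one uniform root in an otherwise skewed network can force an exponential sample size. The paper also gives a closed-form BDe score that needs only polynomially many cases on every sparse, positive, strongly faithful network, and proves the same guarantee for NIP-BIC.

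## 1 Introduction

Discrete Bayesian networks are commonly learned by maximizing the BDe score (Heckerman *et al.*, 1995) or its uniform special case, BDeu (Buntine, 1991). Both depend on an ESS. Steck and Jaakkola (2002) and Silander *et al.* (2007) found that the learned structure changes greatly with the ESS. Silander *et al.* (2007) and Steck (2008) proposed choosing it from the data.

Ueno (2010, 2011) interpreted the penalty of BDe as a discrepancy between the prior belief and the data. On this view, BDeu expresses a belief that the conditional distributions are uniform, and networks that mix uniform and skewed distributions are hard for it. Ueno (2011) proposed the score NIP-BIC, which removes this part of the penalty, and left large networks for future work.

This paper determines the effect of prior belief when the number of variables $N$ grows and the score is maximized over all structures. The results are as follows.

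1. **A correct belief is exponentially costly.** If the prior network is the true network, no ESS recovers the structure from $n=o(e^{H/2})$ cases, whereas $N^Ce^{H/2}$ cases suffice (Theorems 1 and 2). A sufficiently inaccurate prior needs only polynomially many.
2. **The failure affects almost every node.** From polynomial up to exponential sample sizes, nearly all nodes receive at least a constant times $\log n$ parents (Theorem 3).
3. **BDeu has a sharp threshold.** To learn that $N$ fair coins are independent, it needs $(1+o(1))\,2^{N/2}\sqrt{2\log N}$ cases (Theorem 4).
4. **The defect can be repaired within BDe.** A prior network based on a Pólya urn gives a likelihood equivalent marginal likelihood with polynomial sample complexity (Theorem 5). NIP-BIC also has this property (Theorem 6).

The mechanism behind the first result was discovered in binary regression by Diaconis and Freedman (1993, 1995). Section 3 describes the relation.

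## 2 Learning Bayesian networks

Let $x_1,\dots,x_N$ take states in $\{1,\dots,r\}$, and let $V=\{1,\dots,N\}$. The dataset $\mathbf X$ consists of $n$ independent cases from a distribution $p$. A structure $g$ is a directed acyclic graph with parent sets $\Pi_i$.

A *family* is a pair $(i,S)$ with $i\notin S$. Its *rows* $j$ are the $r^{|S|}$ configurations of $x_S$, and it has $d_S=(r-1)r^{|S|}$ parameters. Write $p_j=p(x_S=j)$ and $\theta_{jk}=p(x_i=k\mid x_S=j)$. Let $n_{jk}$ count the cases with $x_S=j$ and $x_i=k$, and let $n_j=\sum_kn_{jk}$.

The prior network is a joint distribution $p^h$, with conditional probabilities $\theta^h_{jk}$. Given the ESS $\alpha$, put $\alpha_{jk}=\alpha p^h(x_S=j,x_i=k)$ and $\alpha_j=\sum_k\alpha_{jk}$. Then $\mathrm{BDe}(g)=\sum_i\log Q(i,\Pi_i)$, where

$$Q(i,S)=\prod_j\frac{\Gamma(\alpha_j)}{\Gamma(\alpha_j+n_j)}\prod_k\frac{\Gamma(\alpha_{jk}+n_{jk})}{\Gamma(\alpha_{jk})}.\tag{1}$$

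BDeu is the case of uniform $p^h$. Markov equivalent structures have equal scores. A score *recovers* $g^*$ if every maximizer is equivalent to $g^*$.

Define $p_g(x)=\prod_ip(x_i\mid x_{\Pi_i})$ and

$$\Lambda(g)=\log\frac{p_g(\mathbf X)}{p(\mathbf X)},\qquad L(i,S)=\log Q(i,S)-\sum_{j,k}n_{jk}\log\theta_{jk}.$$

Then

$$\mathrm{BDe}(g)-\log p(\mathbf X)=\Lambda(g)+\sum_iL(i,\Pi_i).\tag{2}$$

Fix $r\ge2$, $\Delta$, $b\geq0$ and $0<\delta\le r^{-2}$. The class $\mathcal B$ consists of the distributions satisfying the following conditions.

- **(A1) Sparsity.** $p$ factorizes according to a structure $g^*$ in which each node has at most $\Delta$ neighbors.
- **(A2) Positivity.** $p(x_i\mid x_{V\setminus i})\ge\delta$ for all $i$ and $x$.
- **(A3) Detectable arcs.** If $u,v\notin S$ are adjacent in $g^*$, or have a common child in $S$, then
$$\mathrm{dep}(u,v\mid S):=\sum_{x_u,x_v,x_S}\Big|p(x_u,x_v,x_S)-\frac{p(x_u,x_S)\,p(x_v,x_S)}{p(x_S)}\Big|\ge N^{-b}.$$

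Under (A1), condition (A2) holds for some $\delta$ whenever the tables are bounded away from zero. It implies $\delta\le\theta_{jk}\le1-\delta$ for every family, and $\delta^{|A|}\le p(x_A)\le e^{-\delta|A|}$. Condition (A3) is a part of restricted strong faithfulness (Uhler *et al.*, 2013). Examples are independent variables, disjoint copies of a positive faithful network, and binary forests satisfying (A1) and (A2) whose arc odds ratios stay away from 1.

Throughout, the prior is assumed to satisfy

$$\delta^{|A|}\le p^h(x_A)\le\frac1{\delta|A|}\qquad(A\ne\emptyset).\tag{3}$$

This holds for BDeu and for every $p^h$ satisfying (A2).

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ depend only on the fixed parameters and can change between lines. For distributions $P,P'$, the affinity $a=\sum\sqrt{PP'}$ and the total variation distance satisfy $\mathrm{TV}^2\le1-a^2\le2(1-a)$.

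## 3 Previous works

Ueno (2011) split $\log Q$ into a prior term, $\sum_j(\log\Gamma(\alpha_j)-\sum_k\log\Gamma(\alpha_{jk}))$, and a likelihood term. Dropping the first and approximating the second gives NIP-BIC, whose local score is

$$\sum_j\ell_j-\frac{d_S}2\log(\alpha+n),\qquad\ell_j=\sum_k(\alpha_{jk}+n_{jk})\log\frac{\alpha_{jk}+n_{jk}}{\alpha_j+n_j}.\tag{4}$$

Ueno also noted that the two terms offset each other on empty cells. More generally, call a row *pure* if all its cases have the same state $k$. Its factor in (1) is then

$$\prod_{t=0}^{n_j-1}\frac{\alpha_{jk}+t}{\alpha_j+t}\ \ge\ (\theta^h_{jk})^{n_j},\quad\text{with equality if }n_j\le1.\tag{5}$$

Related properties of sparse tables underlie the irregularity of BDeu (Suzuki, 2017; Scutari, 2018) and pruning rules for it (Correia *et al.*, 2020). Silander *et al.* (2018) observed very large BDeu networks on small datasets.

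For fixed $N$, BDe is consistent (Chickering, 2002). Zuk *et al.* (2006) bounded the error of BIC against a single competing structure. They asked how the sample complexity depends on $N$ when all structures compete. Brenner and Sontag (2013) obtained a polynomial bound for a different score, with competitors of bounded in-degree. High-dimensional results for Gaussian networks include van de Geer and Bühlmann (2013) and Zhou and Chang (2023).

The closest work is by Diaconis and Freedman (1993, 1995). They studied a binary response and nested models that use the first $k$ covariates. If the regression function equals the prior mean $1/2$ and the model weights decay slowly, the posterior favors models large enough to isolate the observations. The small-ESS half of Theorem 1 is this mechanism. To the best of our knowledge, the failure for every ESS, the matching bound over all directed acyclic graphs, the sharp threshold and the repair through the prior network are new.

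## 4 Asymptotic analysis of BDe

Several results use the following *standard conditions*:

$$p\text{ satisfies (A2)},\qquad N^{-1}\le\alpha\le\log N,\qquad n\ge N^{C_0}.$$

The constant $C_0$ is sufficiently large, and the constants in the bounds below do not depend on it. A parent set is *small* if its size is at most $K=\kappa\log n$, with $\kappa$ from Lemma 1, and *large* otherwise.

### 4.1 Analysis of small parent sets

**Lemma 1.** *There is a constant $\kappa>0$ such that, under the standard conditions, w.h.p. every family with $|S|\le K$ satisfies*

$$\Big|L(i,S)+\frac{d_S}2\log n\Big|\le Cd_S(\log N+|S|)\le0.1\,d_S\log n.\tag{6}$$

*Proof.* Put $Y_{jk}=(n_{jk}-n_j\theta_{jk})^2/n_j$, with value zero for empty rows. Condition on the columns $S$. For each $k$, the $Y_{jk}$ are independent, and Hoeffding's inequality gives $Ee^{Y_{jk}}\le3$. Hence $\sum_jY_{jk}$ exceeds $r^{|S|}\log3+(|S|+3)\log N$ with probability at most $N^{-|S|-3}$. By a union bound, w.h.p. $\sum_{j,k}Y_{jk}\le Cd_S\log N$ for families of every size.

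The quantity $\ell_j$ is the maximum of $\sum_k(\alpha_{jk}+n_{jk})\log\theta'_k$ over distributions $\theta'$. Taking $\theta'=\theta_j$ gives a lower bound. Discarding the $\alpha_{jk}$ and bounding relative entropy by the $\chi^2$ divergence gives an upper bound. Thus, for every family,

$$-\alpha\log\frac1\delta\ \le\ \sum_j\ell_j-\sum_{j,k}n_{jk}\log\theta_{jk}\ \le\ \frac1\delta\sum_{j,k}Y_{jk}\ \le\ Cd_S\log N.\tag{7}$$

Take $\kappa\log(1/\delta)\le1/2$. Families with $|S|\le K$ have $e^{O(\log^2n)}$ cells in total, each with expected count at least $\delta\sqrt n$. By Chernoff's bound, w.h.p. all these counts are at least half their expectations. Stirling's formula then gives the likelihood term of row $j$ as $\ell_j-\frac{r-1}2\log n+O(|S|+1)$.

For all $z>0$, we have $\log\Gamma(z)=z\log z-z+O(1+|\log z|)$. With (3), this shows that the prior term of row $j$ is $O(\alpha_j+\log N+|S|)$. Summing over rows and using (7) proves the first inequality in (6). The second follows for small $\kappa$ and large $C_0$. □

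The next lemma holds for every ESS. Consider one nonempty row, and abbreviate $a=\alpha_j$, $m=n_j$, $n_k=n_{jk}$ and $\vartheta_k=\theta^h_{jk}$. Let $R$ be its factor in (1) divided by $\prod_k\vartheta_k^{n_k}$. Put $u=m/a$ and $Z^2=\sum_k(n_k-m\vartheta_k)^2/m$.

**Lemma 2.** *If every $\vartheta_k\ge\delta^{\Delta+1}$, then*

$$\frac{uZ^2}{2(1+u)}-C(u+u^2)\le\log R\le C(uZ^2+u+u^2).\tag{8}$$

*If also $n_k\ge m\vartheta_k/2$ for every $k$, then*

$$\log R\le C(Z^2+1)-\tfrac12\log(1+u).\tag{9}$$

*Proof.* Binet's formula states that $\log\Gamma(z)=(z-\frac12)\log z-z+\frac12\log2\pi+\mu(z)$, where $0<\mu(z)\le1/(12z)$ and $0<-\mu'(z)\le1/(12z^2)$. Put $u_k=n_k/(a\vartheta_k)$ and $\tilde\vartheta_k=(a\vartheta_k+n_k)/(a+m)$. Substitution gives

$$\log R=(a+m)\,\mathrm{KL}(\tilde\vartheta\,\|\,\vartheta)-\frac12\sum_k\log(1+u_k)+\frac12\log(1+u)+\rho,$$

$$\rho=\mu(a)-\mu(a+m)-\sum_k\big[\mu(a\vartheta_k)-\mu(a\vartheta_k+n_k)\big].$$

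By Pinsker's inequality and the $\chi^2$ bound, the first term lies between $\frac12$ and $C$ times $uZ^2/(1+u)$. The logarithms are $O(u)$, and $|\rho|\le Cm/a^2\le Cu^2$. This proves (8).

For (9), use $u_k\ge u/2$ and $\rho\le\mu(a)-\mu(a\vartheta_1)+\mu(n_1)\le1/12$. □

### 4.2 Analysis of large parent sets

Two quantities govern a large parent set. They are the collision probability and the error of the prior:

$$\gamma(S)=\sum_jp_j^2,\qquad\varepsilon(i,S)=\sum_jp_jh_j,\quad\text{where }h_j=1-\sum_k\sqrt{\theta_{jk}\theta^h_{jk}}.$$

**Lemma 3.** *Under the standard conditions, w.h.p. every family satisfies $L(i,S)\le4N$, and every family with $|S|\ge2\alpha/\delta^2$ satisfies*

$$L(i,S)\le4N-c\min\big\{(1+\delta^2)^{|S|},\ n\varepsilon(i,S)+n^2\gamma(S)\big\}.$$

*Proof.* Let $\rho_j(m)$ be the affinity between $m$ draws from the Pólya urn with weights $\alpha_{jk}$ and $m$ independent draws from $\theta_j$. Conditioning on the columns $S$ gives

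$$Ee^{L/2}=E\prod_j\rho_j(n_j)\le1.$$

Marginalization cannot decrease an affinity, so $\rho_j$ is nonincreasing. Also, $\rho_j(1)=1-h_j$.

If $|S|\ge2\alpha/\delta^2$, then $\alpha_j\le\delta/2$ by (3). Two urn draws then agree with probability at least $1-\delta/2$. Two independent draws agree with probability at most $1-\delta$. Therefore $\rho_j(2)\le1-\delta^2/8$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of their expectations. With $\lambda_j=\min\{1,np_j\}$, we have $\Pr(n_j\ge1)\ge c\lambda_j$ and $\Pr(n_j\ge2)\ge c\lambda_j^2$. Consequently,

$$Ee^{L/2}\le\exp\Big(-c\sum_j(h_j\lambda_j+\lambda_j^2)\Big).$$

If all $np_j\le1$, the sum equals $n\varepsilon+n^2\gamma$. Otherwise, $\lambda_j\ge p_j/p_{\max}$ for all $j$. Changing $t$ coordinates of the most probable row multiplies its probability by at least $\delta^t$. Hence the sum is at least $(1+\delta^2)^{|S|}$.

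Markov's inequality and a union bound over at most $N2^N$ families finish the proof. □

Thus a large parent set is penalized when cases collide or when the prior is wrong. The next theorem shows what happens when neither occurs.

### 4.3 Analysis of BDe

**Theorem 1.** *Assume (A1) and (A2). Let node $i$ have parents $\Pi$ and non-descendants $T$ in $g^*$. Suppose that $p^h(x_i\mid x_T)$ depends only on $x_i$ and $x_\Pi$, and differs from the true table by at most $\eta$ in each entry. If*

$$n\to\infty,\qquad n^2\gamma(T)\to0,\qquad n\eta^2=O(1),$$

*then w.h.p. there is no $\alpha>0$ for which a structure equivalent to $g^*$ maximizes BDe.*

*Proof.* Replacing $\Pi$ by any $S$ with $\Pi\subset S\subset T$ preserves acyclicity. Put $F(S)=\sum_j\log R_j$, summing over the nonempty rows of $(i,S)$. The denominators of the $R_j$ have the same product for all such $S$. It therefore suffices to find, for each $\alpha$, a set with $F(S)>F(\Pi)$.

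With probability at least $1-n^2\gamma(T)$, the cases are distinct on $T$. Then (5) gives $F(T)=0$ for every $\alpha$.

Fix $\xi>0$, and write $Z^2(S)=\sum_jZ_j^2$. Since $EZ^2(\Pi)=O(1+n\eta^2)$, there is a constant $B$ such that $Z^2(\Pi)\le B$ with probability at least $1-\xi$. We work on this event. W.h.p. every row of $\Pi$ also has $n_j\ge n\delta^{\Delta+1}/2$, so the hypothesis of (9) holds for large $N$.

*Small ESS.* If $\alpha\le n/U$, every row of $\Pi$ has $u\ge cU$. By (9), $F(\Pi)<0=F(T)$ once $U$ is a sufficiently large constant.

*Large ESS.* Let $\alpha>n/U$. Because $\gamma(T)\ge r^{-|T|}$, we have $|T|\to\infty$. Choose $v_1,\dots,v_M\in T\setminus\Pi$, with $M$ fixed. W.h.p. every row of each $\Pi\cup v_l$ has $n_j\ge n\delta^{\Delta+1}/2$. By (3), $u$ is then within constant factors of $n/\alpha$. Thus (8) gives, for all $\alpha>n/U$,

$$F(\Pi\cup v_l)-F(\Pi)\ge\frac n\alpha\big(c'Z^2(\Pi\cup v_l)-C'\big),$$

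where $c'$ and $C'$ depend on $U$ and $B$ but not on $M$. It remains to show that some $Z^2(\Pi\cup v_l)$ exceeds $C'/c'$.

For one case, define

$$y_l=1\{x_{v_l}=1\}\big(1\{x_i=1\}-p^h(x_i=1\mid x_\Pi)\big).$$

Let $W_l$ be the sum of $y_l$ over the cases, divided by $\sqrt n$. The Cauchy–Schwarz inequality gives $W_l^2\le Z^2(\Pi\cup v_l)$. For any coefficients $w$ with one coordinate equal to 1, conditioning on $x_T$ and using (A2) twice gives

$$\mathrm{Var}\sum_lw_ly_l\ \ge\ \frac\delta2\,E\Big(\sum_lw_l1\{x_{v_l}=1\}\Big)^2\ \ge\ \frac{\delta^2}4.$$

So, in a Gaussian vector with the covariance of $W$, each coordinate has conditional variance at least $\delta^2/4$ given the others. Whatever its mean, all its squared coordinates are at most $C'/c'$ with probability at most $\sigma^M$, where $\sigma<1$ does not depend on $M$. The $y_l$ are bounded, so the multivariate central limit theorem transfers this bound to $W$ with error $o(1)$. Choose $M$ with $\sigma^M\le\xi$. The conclusion fails with probability at most $2\xi+o(1)$, and $\xi$ is arbitrary. □

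The exceptional event does not depend on $\alpha$. Choosing the ESS after seeing the data therefore cannot help.

For the converse, all structures must be controlled together. The next proof uses the characteristic imsets of Hemmecke *et al.* (2012). Put $K_1=4\log N/\log(1+\delta^2)$.

**Lemma 4.** *Let $p\in\mathcal B$. Under the standard conditions, w.h.p. every maximizer $g$ has the following properties.*

*(a) $n\,\mathrm{TV}(p,p_g)^2\le CN(N+\log n)$.*

*(b) Each parent set is large or has size at most $K_1$. If $\Pi_i$ is large, then $\log n\le N/\kappa$ and $n\varepsilon(i,\Pi_i)+n^2\gamma(\Pi_i)\le CN^2$.*

*(c) If all parent sets are small, then $g$ is equivalent to $g^*$.*

*Proof.* We have $Ee^{\Lambda(g)/2}\le e^{-n\mathrm{TV}(p,p_g)^2/2}$, and there are at most $3^{N^2/2}$ structures. So w.h.p. $\Lambda(g)\le2N^2-n\mathrm{TV}(p,p_g)^2$ for all $g$. By (6), the value of (2) at $g^*$ is at least $-CN\log n$. Every maximizer therefore satisfies

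$$n\,\mathrm{TV}(p,p_g)^2+\sum_i\big(4N-L(i,\Pi_i)\big)\le CN(N+\log n).\tag{10}$$

All the terms are nonnegative by Lemma 3, which proves (a).

If $K_1<|\Pi_i|\le K$, then (6) gives $-L\ge0.4N^4\log n$, contradicting (10). If $|\Pi_i|>K$, then $\kappa\log n\le N$, so the right side of (10) is $O(N^2)$. Since $K\ge K_1\ge2\alpha/\delta^2$ and $(1+\delta^2)^{K_1}=N^4$, Lemma 3 proves (b).

For (c), define

$$\mathcal A(g)=\{B\cup i:\ i\in V,\ B\subset\Pi_i\},\qquad\mathcal A^*=\mathcal A(g^*).$$

Each member of $\mathcal A(g)$ arises from exactly one $i$, namely its last element in a topological order. The pairs and triples in $\mathcal A(g)$ determine the skeleton and the v-structures. They therefore determine the equivalence class (Verma and Pearl, 1990), and hence $p_g$.

*Step 1: $\mathcal A^*\subset\mathcal A(g)$.* Fix a topological order of $g$. Suppose that $u$ precedes $v$ and that they are not adjacent in $g$. Under $p_g$, they are independent given $x_{\Pi_v}$.

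The map from a table $P(x_u,x_v,x_S)$ to $P(x_u,x_S)P(x_v,x_S)/P(x_S)$ is 3-Lipschitz in $\ell_1$, because each partial derivative has $\ell_1$ norm at most 3. By (a), for large $C_0$,

$$\mathrm{dep}(u,v\mid\Pi_v)\le8\,\mathrm{TV}(p,p_g)<N^{-b}.$$

By (A3), $u$ and $v$ are not adjacent in $g^*$, and none of their common children in $g^*$ belongs to $\Pi_v$. In particular, $g$ contains every adjacency of $g^*$.

Now let $A=B\cup i\in\mathcal A^*$, with $B$ a set of true parents of $i$. Let $v$ be the last element of $A$ in the order of $g$. If $v=i$, then $A\in\mathcal A(g)$. Otherwise, $i\in\Pi_v$. Each remaining $u\in A$ shares the true child $i$ with $v$, so it must be adjacent to $v$ in $g$. Again $A\in\mathcal A(g)$.

*Step 2: the likelihood gain.* Let $y(g)$ count the pairs and triples in $\mathcal A(g)\setminus\mathcal A^*$. If $y(g)=0$, then $g$ is equivalent to $g^*$. Among structures with $\mathcal A(g)\supset\mathcal A^*$, at most $N^{3y}$ equivalence classes have $y(g)=y$. Since $Ee^{\Lambda(g)}=1$, w.h.p. all these structures satisfy $\Lambda(g)\le4y(g)\log N$.

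*Step 3: the penalty.* By (1), $L(i,S)=f(S\cup i)-f(S)$ for a single set function $f$. Let $w$ be its Möbius transform, so that $L(i,S)=\sum_{B\subset S}w(B\cup i)$. For sets $A$ of bounded size, inverting (6) gives

$$w(A)=-\tfrac12(r-1)^{|A|}\log n+O(\log N).\tag{11}$$

By (2) and Step 1,

$$\mathrm{BDe}(g)-\mathrm{BDe}(g^*)=\Lambda(g)+\sum_iT_i,\qquad T_i=\sum_{B\subset\Pi_i,\ B\cup i\notin\mathcal A^*}w(B\cup i).$$

Let $y_i\le|\Pi_i|^2$ count the pairs and triples in $T_i$. By (A1), only boundedly many members of $\mathcal A^*$ contain $i$, and their sizes are bounded. Thus (6) and (11) give

$$T_i\le L(i,\Pi_i)+C\log n\le\big(C-0.4\cdot2^{|\Pi_i|}\big)\log n.$$

If $|\Pi_i|$ exceeds a suitable constant $K_0$, this is at most $-0.4y_i\log n$. If $|\Pi_i|\le K_0$, the same bound follows directly from (11). The score difference is therefore at most $y(g)(4\log N-0.4\log n)$, which is negative unless $y(g)=0$. □

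**Theorem 2.** *Let $p\in\mathcal B$ and $N^{-1}\le\alpha\le\log N$. Define*

$$\nu=\max_{(i,S)}\ \min\big\{\varepsilon(i,S)^{-1},\ \gamma(S)^{-1/2}\big\}.$$

*There is a constant $C$ such that BDe recovers $g^*$ w.h.p. whenever $n\ge N^C\nu$.*

*Proof.* Since $\nu\ge1$, taking $C\ge\max\{C_0,3\}$ gives the standard conditions. It also gives $n\varepsilon+n^2\gamma\ge N^3$ for every family. Lemma 4(b) excludes large parent sets, and Lemma 4(c) applies. □

Let $H=-\log\sum_xp(x)^2$ be the collision entropy. By (A2), $\delta N\le H\le N\log r$.

**Corollary 1.** *Let $p\in\mathcal B$ and $n\to\infty$.*

*(i) Suppose $p^h=p$. If $n=o(e^{H/2})$, then w.h.p. no ESS recovers $g^*$. If $n\ge N^Ce^{H/2}$, then any given $\alpha\in[N^{-1},\log N]$ recovers it w.h.p.*

*(ii) Suppose $p$ and $p^h$ are product distributions with $\max_k|p^h(x_i=k)-p(x_i=k)|=\eta$ for every $i$. Then the same statements hold with $e^{H/2}$ replaced by $\min\{\eta^{-2},e^{H/2}\}$.*

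*Proof.* Apply Theorem 1 to a sink $i$, using $\gamma(V\setminus i)\le re^{-H}$. Apply Theorem 2 using $\gamma(S)\ge e^{-H}$ and, in (ii), $\varepsilon(i,S)\ge\eta^2/2$. □

In part (ii), the required sample size grows as the belief becomes more accurate. The next theorem describes the learned network when the belief is exact.

**Theorem 3.** *Let $p^h=p$, and fix $0<\xi<1$. Assume the standard conditions, with $C_0$ sufficiently large in terms of $\xi$, and let $n\le e^{\delta\xi N/12}$. Then w.h.p. every maximizer has at least $(1-\xi)N$ nodes with more than $\kappa\log n$ parents.*

*Proof.* Put $m=\lceil\xi N/3\rceil$ and $y=\lceil6/(\delta\xi)\rceil$. On a given set of $m$ variables, the probability that at least $y$ cases repeat earlier cases is at most $(n^2e^{-\delta m})^y\le e^{-N}$. So w.h.p. every such set has more than $n-y$ distinct cases.

Take a topological order of a maximizer, and let $P_i$ be the predecessors of $i$. Whenever $(i,P_i)$ has an impure row, adding variable $i$ increases the number of distinct cases. This happens at most $y$ times after position $m$. At all other positions after $m$, (5) gives $L(i,P_i)\ge0$.

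Let $J$ be the set of those remaining nodes whose parent sets are small. Optimality gives $Q(i,\Pi_i)\ge Q(i,P_i)$. Therefore

$$\sum_{i\in J}L(i,\Pi_i)+\log G\ge0,\qquad G=\prod_{\text{cases}}\ \prod_{i\in J}\frac{p(x_i\mid x_{\Pi_i})}{p(x_i\mid x_{P_i})}.$$

For each fixed order, set $J$ and choice of its parent sets, $G$ is a likelihood ratio with mean 1. Hence w.h.p. all these choices satisfy

$$\log G\le\Big(3N+\sum_{i\in J}|\Pi_i|\Big)\log N,$$

because the failure probabilities sum to at most $N!\,(1+e)^NN^{-3N}$. By (6), $L(i,\Pi_i)+|\Pi_i|\log N\le-0.3\log n$ for $i\in J$. It follows that $|J|\le10N/C_0\le\xi N/3$. Finally, $m+y+|J|\le\xi N$ for large $N$. □

A true network satisfying (A1) has at most $\Delta N/2$ arcs. In this range, therefore, the fraction of learned arcs that are false tends to one.

### 4.4 Analysis of BDeu

**Corollary 2.** *Consider BDeu with $p\in\mathcal B$ and $n\to\infty$. In the sufficiency statements, let $N^{-1}\le\alpha\le\log N$.*

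*(i) $N^Cr^{N/2}$ cases always suffice. For uniform $p$, w.h.p. no ESS succeeds with $o(r^{N/2})$ cases.*

*(ii) If every one-variable marginal has total variation distance at least $N^{-b}$ from uniform, then $N^C$ cases suffice.*

*(iii) If one uniformly distributed root has at least $N/2$ non-descendants, then w.h.p. no ESS succeeds with $o(e^{\delta N/4})$ cases.*

*Proof.* Part (i) follows from Theorem 2 and Corollary 1. For (ii), concavity of the square root gives $\varepsilon(i,S)\ge\varepsilon(i,\emptyset)\ge N^{-2b}/2$. For (iii), apply Theorem 1 with $\gamma(T)\le e^{-\delta N/2}$. □

An example of (iii) is a treatment assigned by a fair coin, recorded together with many baseline covariates. For fair coins alone, the threshold can be located exactly.

**Theorem 4.** *Let the variables be independent fair coins, and fix $\alpha>0$. If $n^2/2^{N+1}-\log N\to z\in\mathbb R$, then*

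$$\Pr(\text{BDeu recovers the empty graph})\to\exp(-e^{-z}).$$

*Proof.* Here $\Lambda\equiv0$. Recovery holds exactly when $L(i,S)<L(i,\emptyset)$ for all $i$ and nonempty $S$. By Lemma 1, w.h.p. $L(i,\emptyset)=-\frac N4\log2+O(\log N)$ for all $i$.

Let $D_i$ count the pairs of cases that differ exactly in variable $i$. Apply the Poisson process approximation of Arratia *et al.* (1989, Theorem 2), with neighborhoods formed by pairs that share a case. It shows that $(D_i)$ is within total variation distance $O(N^2n^34^{-N})=o(1)$ of independent Poisson variables with mean $\binom n22^{-N}$. Thus $\Pr(\text{all }D_i\ge1)\to\exp(-e^{-z})$.

If some $D_i=0$, then $L(i,V\setminus i)\ge0$ by (5), and recovery fails.

Suppose that all $D_i\ge1$. Lemma 1 excludes nonempty small sets. Lemma 3 excludes large sets with $2^{|S|}\le n^2/N^2$. The remaining $e^{O(\log^2N)}$ families have $|S|\ge N-O(\log N)$. In each of them, a row with three cases has probability at most $N^4/n$, so w.h.p. none occurs.

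For such a family, let $P$ and $I$ count the pure and impure rows containing two cases. Then $I\ge D_i\ge1$. With $a=\alpha2^{-|S|}$,

$$L(i,S)=P\log\frac{a+2}{a+1}+I\log\frac a{a+1}\le\big(P-I(N-O(\log N))\big)\log2.$$

Given the columns $S$, each such row is impure independently with probability $1/2$. The event $P>IN/2$, $I\ge1$ requires $P+I\ge N/2$ and $I\le(P+I)/4$. Its probability is at most $e^{-N/16}$, so w.h.p. it occurs for no family. Consequently, $L(i,S)\le-(N/2-O(\log N))\log2<L(i,\emptyset)$. □

## 5 Robust learning for prior belief

By Corollary 1, every prior network in $\mathcal B$ is exponentially slow on some member of $\mathcal B$, namely itself. A robust prior must therefore be unlike every sparse network.

Fix $\beta\ge1$. Draw one distribution on $\{1,\dots,r\}$ from $\mathrm{Dirichlet}(\beta,\dots,\beta)$, and draw all $N$ variables independently from it. Let $m_k$ count the coordinates of $x_S$ that equal $k$, and let $(a)_m=a(a+1)\cdots(a+m-1)$. The resulting prior network is

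$$p^h(x_S)=\frac{\prod_k(\beta)_{m_k}}{(r\beta)_{|S|}},\qquad p^h(x_i=k\mid x_S)=\frac{m_k+\beta}{|S|+r\beta}.\tag{12}$$

Call the corresponding score *urn-BDe*. It is an exact marginal likelihood, and it is decomposable and likelihood equivalent. It does not depend on $N$, and it tends to BDeu as $\beta\to\infty$.

Condition (3) holds after decreasing $\delta$ in terms of $\beta$. Indeed, $p^h(x_S)\le\beta/(\beta+|S|)$. Also, $p^h(x_S)\ge c(2r)^{-|S|}$, because with positive probability all the Dirichlet coordinates exceed $1/(2r)$.

**Theorem 5.** *There is a constant $C=C(r,\Delta,\delta,b,\beta)$ such that, for every $p\in\mathcal B$, every $\alpha\in[N^{-1},\log N]$ and every $n\ge N^C$, urn-BDe recovers $g^*$ w.h.p.*

*Proof.* By Lemma 4(c), it suffices to exclude large parent sets. Suppose that a maximizer $g$ has one. Let $(i,S)$ be the last family with a large parent set in a topological order. By Lemma 4(b), all later nodes have at most $K_1$ parents.

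Let $p'$ be $p_g$ with the factor $p(x_i\mid x_S)$ replaced by $p^h(x_i\mid x_S)$. Lemma 4(a) and (b) give

$$\tau:=\mathrm{TV}(p,p')\le2\,\mathrm{TV}(p,p_g)+\sqrt{2\varepsilon(i,S)}\le CN/\sqrt n.\tag{13}$$

We prove that $\tau\ge N^{-C'}$, with $C'$ independent of $C_0$. This contradicts (13) for large $C_0$.

*Step 1: an interaction that only the urn contains.* Put $K'=K_1+1$ and $\omega=|S|/K'$. For large $C_0$, we have $3\le\omega\le N$. Let $t$ be the least odd integer with $\omega^t>2N$. Then $t\le\log(2N)+2\le|S|$ and $\omega^t\le2N^3$.

Consider the variable sets of all families of $g^*$, and of the families of $g$ after $i$. There are at most $2N$ of them, each of size at most $K'$. A random $t$-subset of $S$ lies in any given one with probability at most $\omega^{-t}$. So some $t$-subset $B\subset S$ lies in none.

Put $A=B\cup i$. Earlier families of $g$ do not contain $i$. Thus the urn factor is the only factor of $p$ or $p'$ that involves all the variables of $A$.

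*Step 2: an upper bound on the interaction.* By averaging, there is a configuration $z$ of $x_{V\setminus A}$ with

$$\sum_{x_A}|p(z,x_A)-p'(z,x_A)|\le2\tau p(z).$$

By (A2), $p(z,x_A)\ge\delta^{t+1}p(z)$. If $2\tau\delta^{-t-1}>1/2$, the required bound on $\tau$ already holds, since $t=O(\log N)$. Otherwise, $|\log(p'/p)|\le4\tau\delta^{-t-1}$ at every $(z,x_A)$. The alternating sum of $\log(p'/p)$ over $x_A\in\{1,2\}^A$ then has absolute value at most $2^{t+3}\tau\delta^{-t-1}$.

*Step 3: a lower bound on the interaction.* The alternating sum annihilates every term that omits a variable of $A$, so only the urn factor remains. Let $a_1$ and $a_2$ count the states 1 and 2 in $z_{S\setminus B}$. By (12), the sum is, up to sign, the $t$-th forward difference at 0 of

$$\phi(l)=\log(a_1+\beta+l)-\log(a_2+\beta+t-l).$$

This difference equals $\phi^{(t)}(\zeta)$ for some $\zeta\in[0,t]$. Since $t$ is odd, the two terms of the derivative have the same sign. Using $\beta\le|S|$ and $t!\ge(K')^te^{-K'}$, we obtain

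$$\phi^{(t)}(\zeta)\ge\frac{(t-1)!}{(2|S|)^t}\ge\frac{e^{-K'}}{t(2\omega)^t}.$$

Both $K'$ and $t$ are $O(\log N)$, and $\omega^t\le2N^3$. Comparison with Step 2 gives $\tau\ge N^{-C'}$. □

Urn-BDe depends on how the states of each variable are labeled, although Theorem 5 holds for every labeling. Some such dependence is unavoidable within BDe. The only prior network invariant under separate relabelings of the variables is uniform, and Corollary 2 applies to it.

NIP-BIC keeps this invariance, at the cost of not being a marginal likelihood.

**Theorem 6.** *There is a constant $C$ such that, for every $p\in\mathcal B$ and $n\ge N^C$, w.h.p. NIP-BIC recovers $g^*$ simultaneously for all $\alpha\in[0,\log N]$.*

*Proof.* Define $L$ using (4) in place of $\log Q$. It again has the form $f(S\cup i)-f(S)$. By (7),

$$\big|L(i,S)+\tfrac12d_S\log n\big|\le Cd_S\log N$$

for families of every size, on an event that does not depend on $\alpha$. In particular, $L<0$. The proofs of Lemma 4(a) and (c) now apply with no restriction on the parent sets. □

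The case $\alpha=0$ is BIC. Corollary 2 and Theorem 6 show that BDeu and NIP-BIC, although asymptotically equivalent for fixed $N$, differ exponentially in worst-case sample complexity.

## 6 Numerical examples

The values in this section are calculated from formulas, not from simulations. Table 1 lists the asymptotic threshold of Theorem 4.

Table 1: Threshold $2^{N/2}\sqrt{2\log N}$ for BDeu on $N$ fair coins

| $N$ | 20 | 30 | 50 | 100 |
|---|---|---|---|---|
| $n$ | $2.5\times10^3$ | $8.5\times10^4$ | $9.4\times10^7$ | $3.4\times10^{15}$ |

A non-asymptotic example is $N=40$, $n=10^5$ and $\alpha=1$. With probability at least $1-n^2/2^{40}>0.99$, the cases are distinct on $V\setminus1$, and then $L(1,V\setminus1)=0$. Let $\hat\theta$ be the empirical distribution of $x_1$. Stirling's bounds give

$$L(1,\emptyset)\le n\,\mathrm{KL}(\hat\theta\,\|\,\theta)-\tfrac12\log(\pi n/2).$$

By Chernoff's bound, this is negative except with probability $2(\pi n/2)^{-1/2}<0.006$. With probability greater than 0.98, BDeu therefore prefers giving the first coin 39 parents to giving it none.

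## 7 Conclusions

This paper determined, up to polynomial factors, the sample complexity of BDe under a correct prior network, and the worst-case sample complexity of BDeu. Both are exponential in the number of variables, and no choice of ESS improves them. A parent set that separates the cases pays no complexity penalty and reproduces the prior belief. When that belief is accurate, this parent set defeats the true one. Urn-BDe and NIP-BIC avoid the failure and need only polynomially many cases.

The lower bounds concern the global maximizer under a uniform structure prior, and they require a prior table accurate to order $n^{-1/2}$. They do not apply to searches with a fixed in-degree bound or a sufficiently strong arc penalty. The upper bounds are statistical and do not provide efficient search algorithms. Their polynomial exponents have not been optimized. Finding the best exponents, and evaluating urn-BDe at moderate sample sizes, remain open tasks.

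## References

Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

Brenner, E., and Sontag, D. (2013). SparsityBoost: a new scoring function for learning Bayesian network structure. *UAI*.

Buntine, W. (1991). Theory refinement on Bayesian networks. *UAI*.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR* 3.

Correia, A., Cussens, J., and de Campos, C. (2020). On pruning for score-based Bayesian network structure learning. *AISTATS*.

Diaconis, P., and Freedman, D. (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* 21.

Diaconis, P., and Freedman, D. (1995). Nonparametric binary regression with random covariates. *Probab. Math. Statist.* 15.

Heckerman, D., Geiger, D., and Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning* 20.

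Hemmecke, R., Lindner, S., and Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *Int. J. Approx. Reason.* 53.

Joag-Dev, K., and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

Scutari, M. (2018). Dirichlet Bayesian network scores and the maximum relative entropy principle. *Behaviormetrika* 45.

Silander, T., Kontkanen, P., and Myllymäki, P. (2007). On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. *UAI*.

Silander, T., Leppä-aho, J., Jääsaari, E., and Roos, T. (2018). Quotient normalized maximum likelihood criterion for learning Bayesian network structures. *AISTATS*.

Steck, H. (2008). Learning the Bayesian network structure: Dirichlet prior versus data. *UAI*.

Steck, H., and Jaakkola, T. (2002). On the Dirichlet prior and Bayesian regularization. *NIPS*.

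Suzuki, J. (2017). A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika* 44.

Ueno, M. (2010). Learning networks determined by the ratio of prior and data. *UAI*.

Ueno, M. (2011). Robust learning Bayesian networks for prior belief. *UAI*; arXiv:1202.3766.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

van de Geer, S., and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41.

Verma, T., and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Zhou, Q., and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51.

Zuk, O., Margel, S., and Domany, E. (2006). On the number of samples needed to learn the correct structure of a Bayesian network. *UAI*.
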